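# On the Number of Noise Channels Needed for Physical Realizability of Polynomial Quantum Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noise channels are needed to complete a prescribed polynomial drift on $m$ modes to a physically realizable quantum stochastic differential equation (QSDE), in the algebraic sense of Emzir, Woolley and Petersen. If the drift has degree at most $d$ and the noise coefficients may also have degree $d$, then $d\,2^{d+1}$ channels suffice for every $m$. For $d\ge2$ and $m$ large in terms of $d$, almost every drift needs exactly this many channels when the noise coefficients have degree at most $d$. For each lower degree of the noise coefficients, we find how the required number grows with $m$.

## 1 Introduction

A coherent feedback controller is often designed by first choosing its drift. The resulting equation need not describe an open quantum system, and the usual remedy is to add noise channels. Each added channel is another field that must be coupled to the controller, so one would like to use as few as possible.

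For linear QSDEs, James, Nurdin and Petersen [2] showed that this remedy always works. Vuglar and Petersen [3] expressed the least number of additional noises as the rank of a skew-symmetric matrix. In the worst case, their formula calls for $m$ channels on $m$ modes.

For nonlinear QSDEs, physical realizability was studied under structural assumptions in [4], and quadratic couplings which produce an affine drift were characterized in [5]. Emzir, Woolley and Petersen [1] gave a necessary and sufficient condition for
$$d\mathbf x=\mathbf f(\mathbf x)\,dt+\mathbf g(\mathbf x)\,d\mathbf A^*+\mathbf g(\mathbf x)^*\,d\mathbf A \tag{1}$$
to be physically realizable when both $\mathbf f$ and $\mathbf g$ are given. Their condition does not say how many columns $\mathbf g$ must have when only $\mathbf f$ is given. For one mode, Chia, Mok, Kwek and Noh [6] realized every polynomial drift, using a number of channels that grows with the degree. Li [7] gave a simpler one-mode construction which matches the drift to leading semiclassical order.

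This article treats the multi-mode problem. Let $N(m,d,D)$ be the least $n$ such that every drift of degree at most $d$ on $m$ modes is realized by $n$ polynomial coupling operators of degree at most $D$. The corresponding $\mathbf g$ has degree at most $D-1$. For fixed $d,D\ge1$, we prove the following.

| Degree of the couplings | $N(m,d,D)$ |
|---|---|
| $2D<d+1$ | infinite |
| $(d+1)/2\le D\le d$ | $\Theta(m^{d+1-D})$ |
| $D=d+1$, $d=1$ | $1$ |
| $D=d+1$, $d\ge2$ | at most $d\,2^{d+1}$, with equality for $m\ge m_0(d)$ |

Thus the growth with $m$ stops exactly when $\mathbf g$ is allowed the same degree as $\mathbf f$. On many modes, a generic quadratic drift then needs exactly 16 channels, and a generic cubic drift exactly 48. To our knowledge, no bound independent of $m$, and no sharp lower bound, was previously available for nonlinear multi-mode drifts.

Counting the coefficients of the couplings gives only $n\ge d/2$. The exponential factor arises because the commutator terms of high degree in the drift must cancel. We show that this forces $2^{d+1}$ families of coefficient vectors to be mutually orthogonal, one family for each choice of position or momentum in $d+1$ modes.

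As in [1], realizability here is an algebraic identity. We make no claim about operator domains, unitary solutions or noise intensity.

Section 2 expresses the condition of [1] through differential forms. Section 3 proves the upper bound and the matching lower bound. Section 4 considers couplings of lower degree and non-polynomial couplings. Examples are given in Section 5 and conclusions in Section 6.

### 1.1 Notation

We set $\hbar=1$ and write $\mathbf x=[q_1\cdots q_m\;p_1\cdots p_m]^\top$, so that
$$[x_a,x_b]=i\Sigma_{ab},\qquad \Sigma=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.$$
The formal adjoint is denoted by $*$, and $X$ is called self-adjoint if $X=X^*$. The standard basis of $\mathbb Z^m$ is $e_1,\dots,e_m$. On $\mathbb C^n$ we use $\langle u,v\rangle=\sum_s\bar u_sv_s$. Dimensions and spans are taken over $\mathbb R$. Implied constants never depend on $m$.

## 2 Preliminaries

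The lemmas of this section are proved in the Appendix.

### 2.1 Realizations of a Drift

A *drift* is a vector $\mathbf f$ of $2m$ self-adjoint polynomials in $\mathbf x$.

**Definition 1.** A vector $\mathbb L=[L_1\cdots L_n]^\top$ of polynomials *realizes* $\mathbf f$ if there is a self-adjoint polynomial $\mathbb H$ such that
$$\mathbf f=-i[\mathbf x,\mathbb H]+\frac12\sum_{s=1}^n\big(L_s^*[\mathbf x,L_s]+[L_s^*,\mathbf x]L_s\big). \tag{2}$$

With $\mathbf g=[\mathbf x,\mathbb L^\top]$, this is the definition of physical realizability in [1], specialized to polynomials. The constant scattering matrix allowed there multiplies $\mathbf g$ by a unitary matrix and leaves (2) unchanged, so we omit it.

### 2.2 Weyl Symbols and Differential Forms

We identify a polynomial operator with its Weyl symbol [8]. This preserves the degree, and the adjoint becomes complex conjugation. Unless stated otherwise, juxtaposition now denotes the commutative product of symbols. The operator product is
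$$X\star Y=\sum_{r\ge0}\frac{(i/2)^r}{r!}\sum_{\substack{a_1,\dots,a_r\\ b_1,\dots,b_r}}\Sigma_{a_1b_1}\cdots\Sigma_{a_rb_r}\,(\partial_{a_1}\cdots\partial_{a_r}X)(\partial_{b_1}\cdots\partial_{b_r}Y). \tag{3}$$
Put
$$\{X,Y\}=\sum_{a,b}\Sigma_{ab}\,\partial_aX\,\partial_bY,\qquad X\circ Y=\tfrac12(X\star Y+Y\star X).$$
If $X$ or $Y$ has degree at most two, then $[X,Y]=i\{X,Y\}$.

We write $\delta$ for the exterior derivative, so that $\delta X=\sum_a\partial_aX\,\delta x_a$. The *degree* of a form means the polynomial degree of its coefficients. Products and brackets of a polynomial with a form act on the coefficients, and
$$\delta X\wedge_\star\delta Y=\sum_{a,b}(\partial_aX\star\partial_bY)\,\delta x_a\wedge\delta x_b .$$
For real one-forms, $\alpha\equiv\beta$ means that $\alpha-\beta=\delta H$ for some real polynomial $H$. Define
$$\alpha_{\mathbf f}=\sum_a(\Sigma^{-1}\mathbf f)_a\,\delta x_a,\qquad \lambda(\mathbb L)=\frac i2\sum_s\big(L_s^*\star\delta L_s-\delta L_s^*\star L_s\big),$$
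and the symmetric real-bilinear map
$$\Phi(\mathbb K,\mathbb L)=\frac i2\sum_s\big(\delta K_s^*\wedge_\star\delta L_s+\delta L_s^*\wedge_\star\delta K_s\big).$$
The next lemma restates the criterion of [1].

**Lemma 2.** *The following conditions are equivalent:*

1. *$\mathbb L$ realizes $\mathbf f$;*
2. *$\alpha_{\mathbf f}\equiv\lambda(\mathbb L)$;*
3. *$\delta\alpha_{\mathbf f}=\Phi(\mathbb L,\mathbb L)$.*

We call a real polynomial *abelian* if it is a polynomial in pairwise commuting real linear forms.

**Lemma 3.**

*(a) If $F$ and $G$ are abelian, then $\lambda(F+iG)\equiv-2F\circ\delta G$.*

*(b) If $F$ is a real polynomial in commuting real linear forms $\ell_1,\dots,\ell_m$, and $G$ is a real quadratic form, then*
$$\lambda(G+F)=\lambda(G)+\sum_j\frac{\partial F}{\partial\ell_j}\,\delta\{G,\ell_j\}-\frac12\,\delta\{G,F\}.$$

### 2.3 Generic and Random Spans

**Lemma 4.** *Consider finitely many polynomial maps $w_k:\mathbb R^M\to W_k$. Suppose that $\dim W_k\le n$ and that the values of $w_k$ span $W_k$. Then for almost every $(\theta_1,\dots,\theta_n)$, the vectors $w_k(\theta_1),\dots,w_k(\theta_n)$ span $W_k$ for all $k$ simultaneously.*

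**Lemma 5.** *Let $U_0,\dots,U_h$ be independent, identically distributed random subspaces of $\mathbb R^{2n}$, taking finitely many values. Then*
$$\Pr[U_0\not\subseteq U_1+\dots+U_h]\le \frac{2n}{h+1}.$$

We also use three standard facts about semialgebraic sets [9, Sections 2.8–2.9]. A nonempty such set contains a smooth submanifold of the same dimension. Its image under a polynomial map is semialgebraic and has no larger dimension. Its Zariski closure has the same dimension as the set.

## 3 Main Results

We begin with the construction. Each coupling is a fixed quadratic form plus a polynomial in commuting quadratures. By Lemma 3(b), this makes the realization problem linear. The use of rotated quadratures to span symmetrically ordered polynomials is borrowed from homodyne tomography; see [10].

**Theorem 6.** *Let $m,d\ge1$. Every drift of degree at most $d$ on $m$ modes is realized by $d\,2^{d+1}$ self-adjoint couplings of degree at most $d+1$.*

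**Proof.** Put $n=d\,2^{d+1}$. For $\theta=(\tau,u,v)\in\mathbb R^{3m}$, define
$$\ell_j=q_j+\tau_jp_j,\qquad G_\theta=-\sum_j\Big(u_j\ell_jp_j+\tfrac12v_jp_j^2\Big).$$
The forms $\ell_j$ commute, and
$$\ell_j':=\{G_\theta,\ell_j\}=u_j\ell_j+v_jp_j .$$
For fixed $\tau$, the form $\ell'_j$ can be any real linear form in $q_j,p_j$.

Let $k\in\mathbb Z_{\ge0}^m$ satisfy $1\le|k|\le d+1$, where $|k|=\sum_jk_j$. Let $P_k$ be the space of real polynomials that are homogeneous of degree $k_j$ in $(q_j,p_j)$ for each $j$. Put
$$\Omega_k=\bigoplus_{j:\,k_j\ge1}\big(P_{k-e_j}\,\delta q_j\oplus P_{k-e_j}\,\delta p_j\big),\qquad W_k=\Omega_k/\delta P_k .$$
The direct sum of the $\Omega_k$ is the space of real one-forms of degree at most $d$. Since $\delta$ is injective on $P_k$,
$$\dim W_k=\prod_j(k_j+1)\cdot\Big(\sum_j\frac{2k_j}{k_j+1}-1\Big)\le2^{|k|}\,(|k|-1)\le n .$$
Here we used $k_j+1\le2^{k_j}$ and $2k_j/(k_j+1)\le k_j$.

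Write $\ell^k=\prod_j\ell_j^{k_j}$, and let $w_k(\theta)\in W_k$ be the class of
$$\sum_{j:\,k_j\ge1}k_j\,\ell^{k-e_j}\,\delta\ell'_j .$$
The values of $w_k$ span $W_k$. To see this, fix $j$ with $k_j\ge1$, take $\ell_j'$ to be $q_j$ or $p_j$, and set the other $\ell'$ to zero. As $\tau$ varies, the polynomials $\ell^{k-e_j}$ span $P_{k-e_j}$, because their coefficients in $\tau$ are nonzero multiples of all the monomials of that space.

Choose $\theta_1,\dots,\theta_n$ by Lemma 4. Each $\lambda(G_{\theta_s})$ has degree at most one, so
$$\beta=\alpha_{\mathbf f}-\sum_s\lambda(G_{\theta_s})$$
has degree at most $d$. Hence there are real numbers $c_{s,k}$ such that, for each $k$, the $\Omega_k$ component of $\beta$ has class $\sum_sc_{s,k}w_k(\theta_s)$. Set
$$L_s=G_{\theta_s}+\sum_kc_{s,k}\,\ell(\theta_s)^k .$$
These symbols are real and have degree at most $d+1$. Lemma 3(b) gives $\lambda(\mathbb L)\equiv\alpha_{\mathbf f}$, and Lemma 2 completes the proof. ∎

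**Remark 7.** The parameters $\theta_s$ do not depend on $\mathbf f$. The coefficients $c_{s,k}$ are found from decoupled linear systems of size at most $n$. Since the couplings are self-adjoint, the noise in (1) is $\sum_s\Sigma\nabla L_s\,dW_s$, where $W_s=i(A_s^*-A_s)$. In the vacuum state these are classical Wiener processes.

We now turn to the lower bound, in which the couplings need not be self-adjoint. Fix $d\ge2$ and $n\ge1$, and put $D=d+1\ge3$. Let $\mathcal V$ be the space of $n$-tuples of complex polynomials of degree at most $D$. Then
$$\dim\mathcal V=2n\binom{2m+D}{D}=O(m^D).$$
Let $\Psi(\mathbb K,\mathbb L)$ be the sum of the terms of $\Phi(\mathbb K,\mathbb L)$ of degree at least $d$. By Lemma 2, any $\mathbb L\in\mathcal V$ that realizes a drift of degree at most $d$ belongs to the real algebraic set
$$\mathcal S=\{\mathbb L\in\mathcal V:\Psi(\mathbb L,\mathbb L)=0\}.$$
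The following lemma will be applied to a tangent space of $\mathcal S$. Its first step is the passage to leading terms familiar from Gröbner bases.

**Lemma 8.** *Let $T\subseteq\mathcal V$ be a real subspace such that $\dim\operatorname{span}\Psi(T,T)\le\dim\mathcal V$. Then*
$$\dim T\le\big(n+O(m^{-1/3})\big)\binom mD,$$
*where the implied constant depends only on $n$ and $D$.*

**Proof.** *Step 1: leading weights.* Give $q_j$ and $\delta q_j$ the weight $e_j$, and give $p_j$ and $\delta p_j$ the weight $-e_j$. By (3), weights add under $\star$. They are preserved by $\delta$, by conjugation, and by discarding terms of low degree. Hence weights add under $\Psi$.

Order $\mathbb Z^m$ lexicographically. The *leading weight* of a nonzero element is the largest weight occurring in it. Let $T_\gamma$ consist of the weight-$\gamma$ components of those elements of $T$ which contain no larger weight. Then $\dim T=\sum_\gamma\dim T_\gamma$.

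Let $\Gamma$ be the set of vectors in $\{0,1,-1\}^m$ with exactly $D$ nonzero entries. For $\gamma\in\Gamma$, the only monomial of weight $\gamma$ and degree at most $D$ is
$$x^\gamma=\prod_{\gamma_j=1}q_j\prod_{\gamma_j=-1}p_j .$$
Thus $T_\gamma=U_\gamma x^\gamma$ for a real subspace $U_\gamma\subseteq\mathbb C^n$. The number of other monomials of degree at most $D$ is $\binom{2m+D}D-2^D\binom mD=O(m^{D-1})$. Therefore
$$\dim T\le\sum_{\gamma\in\Gamma}\dim U_\gamma+O(m^{D-1}). \tag{4}$$

Let $\Lambda$ be the set of leading weights of nonzero elements of $\operatorname{span}\Psi(T,T)$. Elements with distinct leading weights are linearly independent, so $|\Lambda|=O(m^D)$. For $u\in U_\gamma$ and $v\in U_{\gamma'}$, we have
$$\Psi(ux^\gamma,vx^{\gamma'})\ne0\ \Longrightarrow\ \gamma+\gamma'\in\Lambda . \tag{5}$$
Indeed, apply $\Psi$ to elements of $T$ with leading components $ux^\gamma$ and $vx^{\gamma'}$. All remaining terms have weight smaller than $\gamma+\gamma'$.

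*Step 2: most pairs are orthogonal.* Write $X=x^\gamma$, $Y=x^{\gamma'}$ and $\langle u,v\rangle=\rho+i\sigma$ with $\rho,\sigma$ real. Then
$$\Phi(uX,vY)=\frac i2\Big((\rho+i\sigma)\,\delta X\wedge_\star\delta Y+(\rho-i\sigma)\,\delta Y\wedge_\star\delta X\Big). \tag{6}$$

Suppose first that $\gamma$ and $\gamma'$ have disjoint supports. Then (6) equals $-\sigma\,\delta X\wedge\delta Y$. The form $\delta X\wedge\delta Y$ is nonzero and homogeneous of degree $2D-2\ge d$. By (5), $\sigma\ne0$ forces $\gamma+\gamma'\in\Lambda$.

Each element of $\Lambda$ arises from at most $\binom{2D}D$ such pairs, whereas $|\Gamma|^2=\Theta(m^{2D})$. Two random supports intersect with probability $O(1/m)$. Hence, for independent uniform $\gamma,\gamma'\in\Gamma$,
$$\Pr\big[\operatorname{Im}\langle U_\gamma,U_{\gamma'}\rangle\ne\{0\}\big]=O(1/m). \tag{7}$$

Next let $\Gamma_j^\pm=\{\gamma\in\Gamma:\gamma_j=\pm1\}$. Suppose that $\gamma\in\Gamma_j^+$ and $\gamma'\in\Gamma_j^-$, and that their supports meet only in $j$. Then $X=q_jX'$ and $Y=p_jY'$, where $X'$ and $Y'$ involve disjoint sets of other modes. Formula (3) gives
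$$\delta X\wedge_\star\delta Y=\delta X\wedge\delta Y+\tfrac i2\,\delta X'\wedge\delta Y',$$
$$\delta Y\wedge_\star\delta X=-\delta X\wedge\delta Y+\tfrac i2\,\delta X'\wedge\delta Y'.$$
Consequently
$$\Phi(uX,vY)=-\sigma\,\delta X\wedge\delta Y-\frac\rho2\,\delta X'\wedge\delta Y' .$$
The two wedge products are nonzero and homogeneous of the different degrees $2D-2$ and $2D-4$. Both degrees are at least $d$, since $D\ge3$. Hence $\rho\ne0$ forces $\gamma+\gamma'\in\Lambda$.

Each element of $\Lambda$ arises from at most $m\binom{2D-2}{D-1}$ such triples $(j,\gamma,\gamma')$. This accounts for $O(m^{D+1})$ of the $\Theta(m^{2D-1})$ triples with $\gamma\in\Gamma_j^+$ and $\gamma'\in\Gamma_j^-$. The supports meet outside $j$ for a fraction $O(1/m)$ of all triples. Thus, for a uniform triple,
$$\Pr\big[\operatorname{Re}\langle U_\gamma,U_{\gamma'}\rangle\ne\{0\}\big]=O(m^{2-D})+O(1/m)=O(1/m). \tag{8}$$

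*Step 3: comparing sign patterns on the same modes.* Choose an ordered tuple of distinct modes $j_1,\dots,j_D$ uniformly at random. For $\varepsilon\in\{\pm1\}^D$, put $\gamma(\varepsilon)=\sum_l\varepsilon_le_{j_l}$.

Let $h=\lceil m^{1/3}\rceil$. Given the modes, draw the following uniform samples, all independently.

- Draw two groups of $h$ elements of $\Gamma$. Let $R$ and $R'$ be the sums of the spaces $U_\gamma$ over the respective groups.
- For each $l$ and each sign, draw $h$ elements of $\Gamma_{j_l}^\pm$. Let $R_l^\pm$ be the sum of their spaces $U_\gamma$.

By (7), (8) and a union bound, the relations
$$\operatorname{Im}\langle R,R'\rangle=\{0\},\qquad\operatorname{Re}\langle R_l^+,R_l^-\rangle=\{0\}\quad(1\le l\le D) \tag{9}$$
hold except with probability $O(h^2/m)$. We claim that, except with probability $O(1/h)$,
$$U_{\gamma(\varepsilon)}\subseteq R\cap R'\cap R_1^{\varepsilon_1}\cap\dots\cap R_D^{\varepsilon_D}\quad\text{for every }\varepsilon. \tag{10}$$

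To prove this, let $\varepsilon$ be uniform and independent of all other choices. Then $\gamma(\varepsilon)$ is uniform in $\Gamma$ and independent of the samples defining $R$ and $R'$. Conditionally on $(j_l,\varepsilon_l)$, the weight $\gamma(\varepsilon)$ and the samples defining $R_l^{\varepsilon_l}$ are independent and uniform in $\Gamma_{j_l}^{\varepsilon_l}$. By Lemma 5, each of the $D+2$ inclusions fails with probability at most $2n/(h+1)$. Summing over the $2^D$ values of $\varepsilon$ shows that (10) fails with probability at most $2^D(D+2)\,2n/(h+1)$.

Assume that (9) and (10) hold. Two different sign patterns differ in some position $l$. Their spaces $U_{\gamma(\varepsilon)}$ are therefore orthogonal for the positive definite form $\operatorname{Re}\langle\cdot,\cdot\rangle$.

All these spaces lie in $R\cap R'$, on which $\operatorname{Im}\langle\cdot,\cdot\rangle$ vanishes. So $R\cap R'$ is orthogonal to $i(R\cap R')$ in $\mathbb C^n\cong\mathbb R^{2n}$, and it has dimension at most $n$. It follows that
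$$\sum_\varepsilon\dim U_{\gamma(\varepsilon)}\le n .$$
In every case this sum is at most $2^{D+1}n$. Taking expectations gives
$$\binom mD^{-1}\sum_{\gamma\in\Gamma}\dim U_\gamma\le n+O\Big(\frac{h^2}m+\frac1h\Big)=n+O(m^{-1/3}).$$
Together with (4), this proves the lemma. ∎

**Theorem 9.** *For every $d\ge2$ there is an $m_0(d)$ such that the following holds for $m\ge m_0(d)$. Among the drifts of degree at most $d$, those realized by fewer than $d\,2^{d+1}$ couplings of degree at most $d+1$ lie in a proper real algebraic subset. In particular,*
$$N(m,d,d+1)=d\,2^{d+1}.$$

**Proof.** Take $n=d\,2^{d+1}-1$. This covers smaller numbers of channels, because zero couplings may be appended.

Choose a smooth submanifold of $\mathcal S$ of dimension $\dim\mathcal S$. Let $\mathbb L$ be a point on it, and let $T$ be the tangent space there. Each $\mathbb K\in T$ equals $c'(0)$ for a smooth curve $c$ in $\mathcal S$ with $c(0)=\mathbb L$. Differentiating $\Psi(c,c)=0$ twice gives
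$$\Psi(\mathbb K,\mathbb K)=-\Psi(\mathbb L,c''(0)).$$
By polarization, $\Psi(T,T)$ is contained in the vector space $\Psi(\mathbb L,\mathcal V)$, whose dimension is at most $\dim\mathcal V$. Lemma 8 now yields
$$\dim\mathcal S\le\big(n+O(m^{-1/3})\big)\binom m{d+1}. \tag{11}$$

Let $Z$ be the image of the linear map $\mathbf f\mapsto\delta\alpha_{\mathbf f}$ on drifts of degree at most $d$. Its kernel corresponds to the forms $\delta H$ with $\deg H\le d+1$. Hence
$$\dim Z=2m\binom{2m+d}d-\binom{2m+d+1}{d+1}+1=\big(d\,2^{d+1}+O(1/m)\big)\binom m{d+1}. \tag{12}$$

For large $m$, (11) and (12) give $\dim\mathcal S<\dim Z$. The set $Z\cap\{\Phi(\mathbb L,\mathbb L):\mathbb L\in\mathcal S\}$ therefore lies in a proper algebraic subset of $Z$. By Lemma 2, the drifts in question lie in the preimage of that subset under a linear surjection. This preimage is again a proper algebraic subset. The final equality follows from Theorem 6. ∎

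In controller design, some channels are usually prescribed in advance.

**Corollary 10.** *Let $\mathbf g_0=[\mathbf x,\mathbb L_0^\top]$ be a prescribed polynomial noise coefficient, and let $\mathbf f_0$ be the right side of (2) for $\mathbb L_0$ with $\mathbb H=0$.*

*(a) If $\mathbf f-\mathbf f_0$ is a drift of degree at most $d$, where $d\ge1$, then appending $d\,2^{d+1}$ suitable columns of degree at most $d$ to $\mathbf g_0$ makes (1) physically realizable.*

*(b) If $\mathbf g_0$ is constant, $d\ge2$ and $m\ge m_0(d)$, then fewer columns of degree at most $d$ are insufficient for almost every drift $\mathbf f$ of degree at most $d$.*

**Proof.** The form $\Phi(\mathbb L,\mathbb L)$ is additive over channels and is unaffected by constants in $\mathbb L$. By Lemma 2, the enlarged QSDE is realizable exactly when the new couplings realize $\mathbf f-\mathbf f_0$. Theorem 6 gives (a). For (b), note that $\mathbf f_0$ is affine and apply Theorem 9. ∎

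The hypothesis $d\ge2$ in Theorem 9 cannot be dropped.

**Proposition 11.** *Every affine drift is realized by one self-adjoint quadratic coupling. Hence $N(m,1,2)=1$.*

**Proof.** Write $\mathbf f=\Sigma(S+K)\mathbf x+\mathbf c$, with $S$ real symmetric and $K$ real skew-symmetric. The part $\Sigma S\mathbf x+\mathbf c$ comes from a Hamiltonian.

Faßbender, Mackey, Mackey and Xu [11] proved that every real skew-Hamiltonian matrix has a real Hamiltonian square root. In our notation, there is a real symmetric $Q$ with $(\Sigma Q)^2=2\Sigma K$. For $L=\frac12\mathbf x^\top Q\mathbf x$, we have $i[L,\mathbf x]=\Sigma Q\mathbf x$. The contribution of $L$ to (2) is therefore
$$-\tfrac12[L,[L,\mathbf x]]=\tfrac12(\Sigma Q)^2\mathbf x=\Sigma K\mathbf x .$$
At least one channel is needed when $K\neq0$, since then $\delta\alpha_{\mathbf f}\ne0$. ∎

## 4 Generalization to Other Classes of Couplings

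Each unit by which the degree of the couplings is lowered costs a factor of order $m$, until realization becomes impossible.

**Theorem 12.** *Fix $1\le D\le d$. If $2D<d+1$, then $N(m,d,D)=\infty$. Otherwise, with $Z$ as in (12),*
$$\frac{\dim Z}{2\binom{2m+D}D}\le N(m,d,D)\le2^D\binom{2m+d+1-D}{d+1-D},$$
*so that $N(m,d,D)=\Theta(m^{d+1-D})$.*

**Proof.** The form $\Phi(\mathbb L,\mathbb L)$ has degree at most $2D-2$, while $\delta(q_1^d\,\delta p_1)$ has degree $d-1$. This proves the first assertion.

If $n$ couplings always suffice, then $Z$ is contained in a polynomial image of a space of dimension $2n\binom{2m+D}D$. This proves the lower bound.

For the upper bound, put $r=d+1-D$, so that $1\le r\le D$. Let $\mathcal M$ be the span of the exact real one-forms and the forms $F\circ\delta G$, where $F,G$ are real, $\deg F\le D$ and $\deg G\le r$. We show by induction on $e\le d$ that $\mathcal M$ contains all real one-forms of degree at most $e$.

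Forms of degree zero are exact. For $1\le e\le d$, choose $1\le a\le D$ and $1\le b\le r$ with $a+b=e+1$. For real linear forms $\xi,\eta$,
$$\xi^e\,\delta\eta=\xi^a\,\delta(\xi^{b-1}\eta)-\frac{b-1}b\,\xi^{a-1}\eta\,\delta(\xi^b).$$
By (3), replacing each term $F\,\delta G$ on the right by $F\circ\delta G$ changes only terms of degree less than $e$. Thus $\xi^e\delta\eta\in\mathcal M$. These forms span the homogeneous one-forms of degree $e$, which completes the induction.

The real polynomials of degree at most $r$ have a basis $\mathcal B$ consisting of powers of linear forms. Its $\binom{2m+r}r$ elements are abelian. We can now write
$$\alpha_{\mathbf f}\equiv\sum_{G\in\mathcal B}F_G\circ\delta G,\qquad\deg F_G\le D .$$

Apply Lemma 4 to the maps $\tau\mapsto\ell^k\in P_k$ from the proof of Theorem 6, for $|k|\le D$. Since $\dim P_k\le2^D$, each $F_G$ is a sum of $2^D$ abelian polynomials $F_{G,s}$ of degree at most $D$. By Lemmas 2 and 3(a), the couplings $-\frac12F_{G,s}+iG$ realize $\mathbf f$. ∎

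Some restriction on the couplings is needed for any lower bound greater than one. To show this, let $\mathcal W$ be the $*$-algebra of matrices in the number basis with finitely many nonzero entries in each row and column. It contains the polynomial operators, and (2) makes sense in it. In the next proposition, products are operator products.

**Proposition 13.** *For every drift $\mathbf f$, equation (2) holds with $\mathbb H=0$ and a single coupling $L\in\mathcal W$, which need not be a polynomial.*

**Proof.** It suffices to find $L\in\mathcal W$ with $L^*L=1$ and $L^*\mathbf xL=\mathbf y$, where $\mathbf y=\mathbf x+\mathbf f$. We use a measure-and-prepare construction.

Join distinct number states $|\mu\rangle,|\nu\rangle$ by an edge when $\langle\mu|\mathbf y|\nu\rangle\ne0$. Each state meets finitely many edges. Choose edge weights $t_{\mu\nu}>0$ such that $r_\mu=1-4\sum_\nu t_{\mu\nu}>0$ for all $\mu$. Let $\psi_1,\psi_2,\dots$ list the vectors $\sqrt{r_\mu}\,|\mu\rangle$ and, for each edge, the four vectors
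$$\sqrt{t_{\mu\nu}}\,\big(|\mu\rangle+i^k|\nu\rangle\big),\qquad k=0,1,2,3.$$
Then $\sum_\kappa|\psi_\kappa\rangle\langle\psi_\kappa|=1$. Differences of the four rank-one operators belonging to an edge span the Hermitian off-diagonal matrices on that edge. Hence
$$\mathbf y=\sum_\kappa\mathbf c_\kappa|\psi_\kappa\rangle\langle\psi_\kappa|\quad\text{for some }\mathbf c_\kappa\in\mathbb R^{2m}.$$

Any $\mathbf c\in\mathbb R^{2m}$ is the mean of $\mathbf x$ in a unit vector with total photon numbers $M$ and $M+1$, provided that $M$ is large. To see this, take $\cos\vartheta\,|M\rangle+\sin\vartheta\,|M+1\rangle$ in the collective mode along $\mathbf c$, with the orthogonal modes in vacuum. Its mean amplitude is $\sqrt{M+1}\,\sin\vartheta\cos\vartheta$.

Choose such unit vectors $\varphi_\kappa$ with means $\mathbf c_\kappa$ and with $M_{\kappa+1}\ge M_\kappa+3$. They are orthonormal, and $\langle\varphi_\kappa|\mathbf x|\varphi_{\kappa'}\rangle=0$ for $\kappa\ne\kappa'$. The operator $L=\sum_\kappa|\varphi_\kappa\rangle\langle\psi_\kappa|$ belongs to $\mathcal W$ and has both required properties. ∎

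## 5 Examples

### 5.1 Uniform Damping

Let $\mathbf f=-\frac\kappa2\mathbf x$ with $\kappa>0$. The two-form $\delta\alpha_{\mathbf f}$ has rank $2m$. For affine couplings,
$$\Phi(\mathbb L,\mathbb L)=-2\sum_s\delta(\operatorname{Re}L_s)\wedge\delta(\operatorname{Im}L_s)$$
has rank at most $2n$. Thus $m$ channels are needed, in agreement with [3].

Proposition 11 instead allows $Q=\sqrt\kappa\,I$, which gives the familiar collective dephasing coupling $L=\frac{\sqrt\kappa}2\sum_j(q_j^2+p_j^2)$. The two realizations have the same drift but different fluctuations. If $\star$ were replaced by the commutative product, the rank bound would hold for couplings of every degree. The saving is therefore due to the commutator terms in (3).

### 5.2 A Nonlinear Gradient Drift

In [1], the choice $f_1=q^3$ with constant $\mathbf g$ is made realizable by solving for $f_2$. Suppose instead that all components are prescribed on $m$ modes. The drift of $\mathbf q$ is to be $\nabla F(\mathbf q)$ for a real polynomial $F$, and the drift of $\mathbf p$ is to be zero.

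Apply Lemma 3(b) with $\ell_j=q_j$ and $G=-\frac12\sum_jp_j^2$. This gives
$$L=F(\mathbf q)-\frac12\sum_jp_j^2,\qquad\mathbb H=\frac12\sum_jp_j\circ\frac{\partial F}{\partial q_j}.$$
The resulting physically realizable QSDE has a single channel:
$$d\mathbf q=\nabla F(\mathbf q)\,dt-\mathbf p\,dW,\qquad d\mathbf p=-\nabla F(\mathbf q)\,dW .$$
Taking $F=\frac14\sum_jq_j^4$ produces the drift $q_j^3$ in every mode. Structured drifts can thus need far fewer channels than the generic drifts of Theorem 9.

## 6 Conclusions

Every polynomial drift of degree $d\ge1$ can be completed to an algebraically realizable QSDE of the same degree with $d\,2^{d+1}$ channels, whatever the number of modes. For $d\ge2$ and sufficiently many modes, this number is optimal. We have not determined the smallest possible $m_0(d)$, or whether polynomial couplings of degree greater than $d+1$ can reduce the count.

## A Appendix

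### A.1 Proof of Lemma 2

Substituting $[x_a,X]=i\sum_b\Sigma_{ab}\partial_bX$ turns (2) into
$$\alpha_{\mathbf f}=\delta\mathbb H+\lambda(\mathbb L).$$
The coefficients of $\lambda(\mathbb L)$ are self-adjoint, so their symbols are real. This proves the equivalence of conditions 1 and 2.

Each $\partial_a$ is a derivation for $\star$. Hence
$$\delta\lambda(\mathbb L)=i\sum_s\delta L_s^*\wedge_\star\delta L_s=\Phi(\mathbb L,\mathbb L).$$
By the Poincaré lemma, a real polynomial one-form is closed exactly when it is the differential of a real polynomial. So conditions 2 and 3 are equivalent. ∎

### A.2 Proof of Lemma 3

For real $F$, we have $\lambda(F)=\frac i2[F,\delta F]$. If $F$ is abelian, then $F$ and its derivatives are polynomials in the same commuting linear forms. On such polynomials, (3) reduces to the commutative product. Thus $\lambda(F)=0$.

(a) For real $F$ and $G$, expansion gives
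$$\lambda(F+iG)=\lambda(F)+\lambda(G)-F\circ\delta G+G\circ\delta F .$$
The first two terms vanish, and $G\circ\delta F=\delta(F\circ G)-F\circ\delta G$.

(b) Since $G$ is quadratic and $\lambda(F)=0$,
$$\lambda(G+F)=\lambda(G)-\tfrac12\big(\{G,\delta F\}+\{F,\delta G\}\big).$$
Using $\delta\{G,F\}=\{G,\delta F\}-\{F,\delta G\}$, we obtain
$$\lambda(G+F)=\lambda(G)-\tfrac12\,\delta\{G,F\}+\{\delta G,F\}.$$
The chain rule and the linearity of the $\ell_j$ give $\{\delta G,F\}=\sum_j(\partial F/\partial\ell_j)\,\delta\{G,\ell_j\}$. ∎

### A.3 Proof of Lemma 4

Fix $k$ with $W_k\ne\{0\}$. Some $\dim W_k$ values of $w_k$ form a basis of $W_k$. Hence some maximal minor of $[w_k(\theta_1)\cdots w_k(\theta_n)]$ is a nonzero polynomial in $(\theta_1,\dots,\theta_n)$. The product of these finitely many polynomials vanishes only on a null set. ∎

### A.4 Proof of Lemma 5

Call an index exceptional if its subspace is not contained in the sum of the others. From each exceptional subspace, choose a vector outside that sum. The chosen vectors are linearly independent, so at most $2n$ indices are exceptional. By symmetry, all $h+1$ indices are exceptional with the same probability. ∎
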